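# ZERO-DIMENSIONAL HAAR PROGRAMS AND AN OBSTRUCTION OF FROBENIUS TYPE

Claude

*Autonomous unpublished manuscript*

## Foreword

This paper asks how many linear constraints are needed to give a convex program an attained, gap-free dual when finitely many auxiliary variables are allowed. For every convex body with analytic boundary, and for every nondegenerate $C^2$ system indexed by a closed manifold, a compact set of constraints of Hausdorff dimension zero suffices. For an arbitrary convex body, dimension zero suffices outside an arbitrarily small proportion of the objectives. For analytic systems with a regular complementarity relation, the least dimension is either zero or at least two, and the Frobenius condition decides which. A regularity lemma needed for the lower bound is proved in the appendix.

## Introduction

Building on Haar [2], Charnes, Cooper and Kortanek [1] wrote a convex program as an infinite linear system and dualized it with finitely supported multipliers. Whether the dual attains the primal value depends on the system chosen [3]. In the original variables, a smooth convex body in $R^n$ requires all its supporting half-spaces, a family of dimension $n-1$.

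Auxiliary variables can change such counts. Yannakakis [4] and Gouveia, Parrilo and Thomas [5] related them to factorizations of the slack. Ben-Tal and Nemirovski [6] used them to approximate the ball by few inequalities. Scheiderer [7] showed that Nash-smooth, positively curved semialgebraic bodies are second-order cone representable, so one-parameter families of inequalities suffice for them. Fawzi [8], Averkov [9] and Saunderson [10] found obstructions to representation by finite products of small cones.

We allow arbitrary linear systems and measure the Hausdorff dimension of the set of coefficient vectors. We obtain the following.

1. Dimension zero is achieved, with a compact and strictly feasible system, for bodies with analytic boundary, for nondegenerate $C^2$ systems on closed manifolds, and for strictly feasible polynomial systems on an interval (Theorems 1 and 2).
2. For the "clean" analytic pairs defined below, either dimension zero is achieved or every system with an attained, gap-free dual has dimension at least two (Theorem 3). Nonnegativity of polynomials of a given degree $\ge2$ on a $d$-cube needs dimension $0$ if $d=1$, and exactly $d$ if $d\ge2$.
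3. Every convex body has a zero-dimensional system with no duality gap whose dual is attained for all but an arbitrarily small proportion of objectives (Theorem 5).

These are existence theorems. The number of auxiliary variables depends on the set, and in (3) on the proportion. We claim no numerical efficiency. The constructions owe their outlook to Kolmogorov's superposition theorem [11] and to Nash's small rapid oscillations [12].

## Exact Representations and Thin Kernels

A *representation* of a closed convex cone $K\subset R^n$ is a set $T\subset R^N$ and a linear map $\pi$ such that
$$K=\pi\{z:\langle t,z\rangle\ge0\ \text{ for all } t\in T\}.$$
Its *dimension* is the Hausdorff dimension of $T$. It is *exact* if, for each $q$ in the dual cone $K^*$, the vector $\pi^Tq$ is a finite nonnegative combination of elements of $T$.

A convex body $D$ is represented through the cone over $\{1\}\times D$. This gives programs
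$$\text{I:}\quad \min u^TP_0\quad\text{subject to}\quad u^TP_i+w^TQ_i\ge c_i,$$
$$\text{II:}\quad \max \sum c_i\lambda_i\quad\text{subject to}\quad\sum P_i\lambda_i=P_0,\quad\sum Q_i\lambda_i=0,\quad\lambda\ge0,$$
with $\lambda$ finitely supported. Up to adjoining the inequality $1\ge0$, exactness says that II attains the value of I for every $P_0$.

A *Haar representation* has $T$ compact and a point $z$ satisfying all the inequalities strictly. The cone generated by $T$ is then closed, so the representation is exact. This is Haar's theorem.

**Example.** Compactness alone means little. Let $q_k$ be dense in the unit sphere of $K^*$. The inequalities $\pm w\ge0$ and $w+2^{-k}\langle q_k,u\rangle\ge0$ form a countable compact representation of $K$. It is not exact if $K^*$ has uncountably many extreme rays.

A *kernel* is a function $s$ on a product $X\times Y$. Its *rows* are the functions $s(x,\cdot)$, and its *rank* is the dimension of their span. We write $f\asymp g$ if each is at most a constant times the other.

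**Definition.** A kernel is *thin* if its rows are finite nonnegative combinations of elements of a set $T$ of nonzero nonnegative functions on $Y$, where $T$ lies in a finite-dimensional space, is compact, and has Hausdorff dimension zero.

**Lemma 1.** Let $K$ be generated by vectors $a(y)$ and defined by inequalities $\langle q(x),\cdot\rangle\ge0$. If $\langle q(x),a(y)\rangle$ is thin, then $K$ has a Haar representation of dimension zero.

*Proof.* This is the factorization argument of [4, 5]. Let $W$ be spanned by $T$ and all functions $\langle q,a(\cdot)\rangle$. On $W^*$ impose $z(t)\ge0$ for $t\in T$, and let $\pi$ be adjoint to $q\mapsto\langle q,a(\cdot)\rangle$. Evaluation at $y$ is a solution projecting to $a(y)$. Every solution is nonnegative on the rows, so it projects into $K$. Finitely many evaluations span $W^*$, and their sum is a strict solution. Q.E.D.

**Lemma 2.**

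(a) If $X$ and $Y$ are finitely partitioned and $s$ is thin on each block, then $s$ is thin. Sums of thin kernels are thin.

(b) A kernel of finite rank lying between two positive constants is thin.

(c) A bounded kernel of rank $R$ equals $\langle e(x),f(y)\rangle$, where the $R$ components of $f$ are rows, $e(x)$ depends linearly on the row of $x$, and $\|e(x)\|_\infty\le2$.

*Proof.* For (a), extend functions by zero and take unions. For (b), cover the closure of the set of rows by finitely many simplices so small that their vertices are positive. For (c), choose rows whose determinant is, in absolute value, at least half the supremum, and use Cramer's rule. Q.E.D.

## The Collapse Theorem

**Theorem 1 (Collapse Theorem).** Let $X\subset R^d$ be compact and $Y$ any set. Let $q:X\to R^n$ be continuous, and let $a:Y\to R^n$ and $\tau:Y\to R^d$ be bounded. If
$$s(x,y)=\langle q(x),a(y)\rangle\asymp|x-\tau(y)|^\gamma$$
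for some $\gamma>0$, then $s$ is thin. So is any finite product $\prod_l s_l(x,y_l)$ of such kernels with nonconstant $\tau_l$.

We shall split $q$ into two valid inequalities in a larger space, and perturb them so that they become finite-valued in turn. The difficulty is to make infinitely many perturbations in a fixed number of variables.

If $\tau$ is constant, rescale the rows and apply Lemma 2(b). Assume it is not. Assouad's theorem says that if $\rho$ is a doubling metric and $0<\alpha<1$, then $\rho^\alpha$ embeds bi-Lipschitz in a Euclidean space [13]. We may therefore assume that $\gamma=2k$ is an even integer.

For $\delta$ a power of two, let $i=\lfloor x/\delta\rfloor$ and $j=\lfloor\tau(y)/\delta\rfloor$ in $\mathbb Z^d$ be the *cubes* of $x$ and $y$. Call the pair *near* if $\|i-j\|_\infty\le1$, and *far* otherwise. A kernel $g$ is a *$\delta$-cut* if it vanishes on near pairs and both $g$ and $s-g$ have positive infimum on far pairs.

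**Lemma 3.** There is an $R$ such that, for every $\varepsilon>0$ and all sufficiently small $\delta$, some $\delta$-cut has the form $s+\kappa$ with $|\kappa|\le\varepsilon$ and rank $\kappa\le R$. On each pair of cubes, $\kappa$ is affine in $q(x)$ and affine in $a(y)$.

*Proof.* The constants below do not depend on $\eta,\omega,\delta$. On far pairs $s\asymp(\delta|i-j|)^\gamma$. Put
$$\sigma=c\Big(\sum_{l=1}^d\omega^{-2}\sin^2\big(\omega\delta(i_l-j_l)\big)\Big)^k,\qquad g_0=(1-\eta)s-\sigma,$$
where $0<\eta\le1/2$ and $c$ is so small that $\sigma\le s/4$ on far pairs. The rank of $\sigma$ is at most $(3d)^k$, and $\sigma\le C\omega^{-\gamma}$. On far pairs, for some $c'>0$,
$$g_0\ge s/4,\qquad s-g_0\ge\begin{cases}c's&\text{if }\delta|i-j|\le1/\omega,\\ c'\eta\,\omega^{-\gamma}&\text{otherwise.}\end{cases}\tag{1}$$

Restrict $g_0$ to $x$ in cube $i$ and $y$ near it. This block has rank at most $n+1$ and is bounded by $C\delta^\gamma$. Factor it by Lemma 2(c) as $\langle u(x),v_i(y)\rangle$ in $R^{n+1}$, and extend $v_i$ by zero. For an integer $L\ge3$ put
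$$b(x,y)=\sum_{i'\equiv i\ (\mathrm{mod}\ L)}\langle u(x),v_{i'}(y)\rangle .$$
At most one term is nonzero, so $|b|\le C\delta^\gamma$. The rank is at most $L^d(n+1)$. On near pairs $b=g_0$. On far pairs $b=0$ unless $\|i-j\|_\infty\ge L-1$.

Fix $L$ so that $|b|\le\min(1/8,c'/2)\,s$ on far pairs. Choose $\eta$ small, $\omega$ large, and then $\delta$ small. By (1), $g_0-b$ is a $\delta$-cut, and $\kappa=-\eta s-\sigma-b$ is as required. Q.E.D.

Fix $N$ large in terms of $n,d,R$, and regard $R^n$ as the first coordinates of $R^N$. A *state* consists of $\delta$ and maps $V:X\to R^N$, $A:Y\to R^N$ such that:

- $A$ has first coordinates $a$, and is affine in $a(y)$ on each cube;
- $V$ is constant on the cubes of some finer dyadic grid, and its values on each $\delta$-cube span at most $n+1+R$ dimensions;
- $\langle V(x),A(y)\rangle$ is a $\delta$-cut.

For large $\delta$ all pairs are near, and $V=0$, $A=a$ is a state.

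**Lemma 4.** Given a state, there are states with $\delta'$ arbitrarily small and with $V'-(q-V)$ and $A'-A$ uniformly as small as we please.

*Proof.* For each cube $i$, the vectors $A(y)$ with $y$ near $i$ span at most $3^d(n+1)$ dimensions. Choose in turn injective linear maps $E_i:R^R\to R^N$ with range orthogonal to these vectors. Since $N$ is large, we can require the range to meet trivially the span of $R^n$, of the values of $V$ on cubes within distance two of $i$, and of the ranges already chosen for those cubes.

For each $j$, the ranges of the $E_i$ with $i$ near $j$ then form a direct sum with
$$S_j=R^n+\operatorname{span}\{V(x):x\text{ near }j\}.$$
Hence there is a linear $F_j:R^R\to S_j^\perp$ with $E_i^TF_j=I$ for all $i$ near $j$.

Take $\kappa$ from Lemma 3, at a scale $\delta'$ so small that $V$ is constant on the new cubes. By Lemma 2(c) and rescaling, $\kappa=\langle e(x),f(y)\rangle$ with $e,f=O(\sqrt\varepsilon)$. With $i,j$ still denoting the old cubes, set
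$$V'(x)=q(x)-V(x)+E_ie(x),\qquad A'(y)=A(y)+F_jf(y).$$
On pairs that were near, $\langle V',A'\rangle=s+\kappa$ exactly. On pairs that were far, it tends uniformly to $s-\langle V,A\rangle$ as $\varepsilon\to0$. Every new near pair was near before. So $\langle V',A'\rangle$ is a $\delta'$-cut for small $\varepsilon$.

On each new cube, $A'$ is affine in $a(y)$, while $V'$ is uniformly continuous and spans at most $n+1+R$ dimensions. Finally, replace $V'$ on each cube of a much finer grid by one of its values there. This preserves the zeros and the positive infima. Q.E.D.

*Proof of Theorem 1.* Iterate Lemma 4. Put $B_m=V_m$ for even $m$ and $B_m=q-V_m$ for odd $m$. If $V_m$ takes $M_m$ values, make all later perturbations total at most $(2M_m)^{-m}$. Then $B_m\to B$ and $A_m\to A$ uniformly, and $0\le\langle B,A\rangle\le s$.

For every even $m$, the closure of $B(X)$ is covered by $M_m$ closed balls of radius $(2M_m)^{-m}$. It therefore has dimension zero. Odd $m$ give the same for $(q-B)(X)$.

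Let $T$ consist of the functions $\langle t,A(\cdot)\rangle$ with $t$ in either closure. Each row is a sum of two of them. As $\tau$ is nonconstant, at some stage every $x$ belongs to a far pair. Keeping later perturbations small compared with that stage's infima ensures $0\notin T$.

For a product, expand $\prod s_l$ into products of one summand from each factor. Advance the constructions one at a time, so that every pattern of parities occurs infinitely often. Each term of the expansion then has only finitely many rows at infinitely many stages, and the same covering argument applies. Q.E.D.

**Theorem 2.** Each of the following has a Haar representation of dimension zero.

(i) The cone $K=\{u:\langle q(x),u\rangle\ge0,\ x\in X\}$, where $X$ is a compact manifold without boundary, $q$ is $C^2$, and for each nonzero $u\in K$ every zero of $\langle q(\cdot),u\rangle$ has positive definite Hessian. This includes convex bodies with $C^2$ boundary of positive curvature.

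(ii) Every convex body with real-analytic boundary.

(iii) The cone $\{u:\sum u_ip_i(x)\ge0\text{ on }[-1,1]\}$, where the $p_i$ are polynomials and a strict solution exists.

*Proof.* (i) Let $Y$ be the set of unit vectors of $K$, and $a(y)=y$. By compactness and Lemma 2(a,b), it suffices to treat small blocks near a zero of $s$. There $s(\cdot,y)$ is uniformly convex on a coordinate ball, with an interior minimizer $\tau(y)$ and minimum $m(y)\ge0$. Thus $s-m(y)\asymp|x-\tau(y)|^2$. This kernel is thin by Theorem 1, and $m(y)$ is a single row.

(ii) For boundary points $x,y$, let $s(x,y)$ be the distance from $y$ to the tangent plane at $x$. No tangent line has infinite order of contact. For such convex hypersurfaces, Bruna, Nagel and Wainger [14] prove two facts about the caps $B(x,r)=\{y:s(x,y)<r\}$. If $B(x,r)$ meets $B(x',r)$, then $B(x',r)\subset B(x,Cr)$. Also, the area of $B(x,2r)$ is at most $C$ times that of $B(x,r)$.

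Hence $s$ is comparable to a doubling quasi-metric. A small power of a quasi-metric is comparable to a metric [13]. Assouad's theorem now gives an embedding $\varphi$ with $s\asymp|\varphi(x)-\varphi(y)|^\gamma$, and Theorem 1 applies.

(iii) The nonnegative trigonometric polynomials of degree at most $m$ are generated by the products $\prod_{l\le m}(1-\cos(x-y_l))$. Each factor is half a squared chord of the unit circle. Theorem 1 and Lemma 1 represent this cone. Pull the representation back by $u\mapsto\sum u_ip_i(\cos x)$. Interior points of the cone lift to strict solutions, so strict feasibility persists. Q.E.D.

## The Dichotomy Theorem

Let $X,Y$ be real-analytic manifolds. An *incidence manifold* is a closed analytic submanifold $Z\subset X\times Y$ whose two projections are submersions. Write $Z_x=\{y:(x,y)\in Z\}$. Let $\mathcal D\subset TZ$ be the direct sum of the tangent spaces to the two families of fibres.

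A *clean pair* for $K$ consists of compact analytic manifolds $X,Y$ and analytic maps $q,a$ whose images generate $K^*$ and $K$, subject to two conditions:

- the zero set $Z$ of $s=\langle q(x),a(y)\rangle$ is an incidence manifold;
- near each point of $Z$, $s$ is comparable to a positive power of the distance to $Z$.

Thus $Z$ is the relation of complementary slackness.

**Theorem 3 (Dichotomy Theorem).** If $K$ has a clean pair, precisely one of the following holds.

(i) $\mathcal D$ is involutive, and $K$ has a Haar representation of dimension zero.

(ii) $\mathcal D$ is not involutive, and in every exact representation of $K$ the set $T$ has positive two-dimensional Hausdorff measure.

**Examples.** For the Euclidean ball, $Z$ is the diagonal of a product of spheres and $\mathcal D=0$, so (i) holds. For positive semidefinite matrices of order at least three, $s=\langle x,y\rangle^2$ on a product of spheres. Here $\mathcal D$ is a contact structure, so (ii) holds.

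In (ii) nothing is assumed about $T$, not even measurability. The following lemma supplies the missing regularity. A *window* is a pair of open sets $X',Y'$ whose product meets $Z$. A set is *residual* if its complement is meager.

**Lemma 5 (Regularity Lemma).** Suppose the vector fields in $\mathcal D$ and their iterated brackets span $TZ$. Let $A:G\to R^N$ be continuous on a residual set $G\subset Y$. Then on some window there are $C^\infty$ fields of subspaces $Q(x),P(y)\subset R^N$ such that:

(a) $Q(x)\perp P(y)$ for $(x,y)\in Z$;

(b) $A(y)\in P(y)$ for $y\in G\cap Y'$;

(c) for every $x\in X'$, $Q(x)$ contains each $t$ such that $\langle t,A(y)\rangle\to0$ whenever $y\in G$ tends to a point of $Z_x$.

**Theorem 4.** Let $a:Y\to K$ be continuous and $q:X\to K^*$ arbitrary. Suppose the zero set of $s=\langle q,a\rangle$ is an incidence manifold with $\mathcal D$ not involutive. Then every exact representation of $K$ has $\mathcal H^2(T)>0$.

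*Proof.* Near a suitable point, the Lie algebra generated by $\mathcal D$ has constant rank greater than that of $\mathcal D$. Replace $Z$ by a small piece of a leaf, and $X,Y$ by its projections, which are submanifolds. The brackets now span $TZ$. Moreover $\dim Z_x<\dim Y$, so each row of $s$ is positive on a dense open set.

Let $A(y)$ be the solution of least norm projecting to $a(y)$. The solution cone is closed, so $|A|$ is lower semicontinuous, and hence continuous at the points of a residual set $G$. By uniqueness of the minimizer, $A$ is continuous there too.

Apply Lemma 5 and call the window $X,Y$. Let $\Pi(y)$ be the orthogonal projection on $P(y)$. By remark A3 of the appendix, we may shrink the window so that the columns of the derivatives of $\Pi$ of order at most $N$ span a fixed subspace. We may also assume that each $Z_x$ meets $Y$, and that $Z$ has coordinates $(x,m)$, with $y=\alpha(x,m)$.

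Fix $x$. By exactness, $s(x,\cdot)=\sum\lambda_l\langle t_l,A(\cdot)\rangle$ with $\lambda_l>0$ and $t_l\in T$. The terms are nonnegative, so (c) gives $t_l\in Q(x)$. Some $t=t_l$ has $\langle t,A(y)\rangle>0$ at a point of $G\cap Y$. Thus $\Pi(y)t$ vanishes on $Z_x$, but at each point some derivative of it is nonzero.

Consider the least order of a derivative that does not vanish identically on $Z_x$. A component $g(t,y)$ of a derivative of one order lower vanishes on $Z_x$, and has $d_yg\ne0$ somewhere on $Z_x$. Put
$$g_m(t,x)=g(t,\alpha(x,m)).$$
All these functions vanish at our pair $(t,x)$, and $d_xg_m\ne0$ for an open set of $m$.

Let $\mathcal G$ be the countable family generated under sums, differences, products and $x$-derivatives by the $g_m$, for rational $m$ and all possible choices of $g$. We claim that two members of $\mathcal G$ vanish at $(t,x)$ with independent $x$-differentials.

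Suppose not. Fix a rational $m_0$ such that $h=g_{m_0}$ has $d_xh\neq0$. The fields $(\partial_ih)\partial_j-(\partial_jh)\partial_i$ then preserve the set of members of $\mathcal G$ vanishing at $(t,x)$. They span the tangent spaces of the hypersurface $h(t,\cdot)=0$. So every $g_m$, restricted to this hypersurface, vanishes to infinite order at $x$. This holds for rational $m$, and by continuity for all $m$ near $m_0$.

As functions on $Z$, therefore, $g$ and $h$ have Taylor series at $(x,m_0)$ that generate the same ideal. Fields tangent to one family of fibres annihilate $g$, and fields tangent to the other annihilate $h$. Both kinds preserve the ideal, and so do their brackets. Hence $dh$ vanishes on all these fields at $(x,m_0)$. They span the tangent space, a contradiction.

By the claim and the implicit function theorem, $X$ is covered by countably many smooth images of subsets of $T\times R^{\dim X-2}$. If $\mathcal H^2(T)=0$, this product has zero $(\dim X)$-dimensional measure, which is impossible. Q.E.D.

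*Proof of Theorem 3.* Theorem 4 gives (ii). Suppose $\mathcal D$ is involutive. By Lemmas 1 and 2 it suffices to prove thinness on small blocks near a point of $Z$.

By Frobenius' theorem, the leaves are locally the level sets of an analytic submersion on $Z$. Being constant on both families of fibres, it equals both $\varphi(x)$ and $\tau(y)$ for submersions $\varphi,\tau$. Counting dimensions shows that locally $Z=\{\varphi(x)=\tau(y)\}$. In coordinates $x=(p,w)$ with $p=\varphi(x)$, we have $s\asymp|p-\tau(y)|^\gamma$.

Over the Noetherian ring of analytic germs in $(p,w)$, the Taylor coefficients of $q$ with respect to $w$ generate a module $M$. Finitely many of them, $q_1(p),\dots,q_J(p)$, generate it. The germ $q(p,w)-q(p,0)$ lies in $(w)M$ modulo every power of the ideal $(w)$. By Krull's intersection theorem,
$$q(p,w)=q(p,0)+\sum c_j(p,w)q_j(p),\qquad c_j(p,0)=0.$$
Differentiation in $w$ does not lower the order of vanishing along $Z$. So $\langle q_j(p),a(y)\rangle=O(|p-\tau(y)|^\gamma)$. For small $\varepsilon$, Theorem 1 applies to each map $q(p,0)\pm\varepsilon q_j(p)$. For small $w$, the vector $q(p,w)$ is a convex combination of these. Q.E.D.

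**Corollary.** Let $K$ be the cone of polynomials of degree at most $r$, $r\ge2$, that are nonnegative on $[-1,1]^d$. The least dimension of an exact representation is $0$ if $d=1$, and $d$ if $d\ge2$.

*Proof.* Theorem 2(iii) covers $d=1$. Point evaluations give a Haar representation of dimension $d$. For $d\ge2$, write $x=(u,v)\in R^{d-1}\times R$, and let $a(m,c)$ be the polynomial $(v+m\cdot u+c)^2$. On $Z$, the distribution $\mathcal D$ is spanned by the fields $\partial_{m_i}$ and $\partial_{u_i}-m_i\partial_v$, and their brackets supply $\partial_v$.

In the proof of Theorem 4, $d_xg_m$ is now a nonzero multiple of $dv+m\cdot du$ for an open set of $m$. So $d$ of these differentials, with rational $m$, are independent. The last step of that proof gives $\mathcal H^d(T)>0$. Q.E.D.

## General Convex Programs

**Theorem 5.** Let $D\subset R^n$ be any convex body and $\theta>0$. There is a representation of dimension zero for which I and II have the same value for every $P_0$, and II attains it for all $P_0$ in the unit ball outside a set of relative volume at most $\theta$. Its set $T$ is the union of a compact set and a countable set.

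By Theorem 3 the exceptional set cannot in general be empty. We do not decide whether it can be null.

Let $\Omega$ be the unit ball, with volume normalized to one. Let $h$ be the support function of $D$, and put $s(x,y)=h(x)-\langle x,y\rangle$ for $y\in D$. The *section* $S(y,r)$ is the convex set $\{x\in\Omega:s(x,y)\le r\}$. The next lemma is akin to the cap coverings of [16].

**Lemma 6.** For $\theta>0$ there is $C=C(n,\theta)$ such that for every $t>0$ there are countably many Borel sets $D_i,N_i$ with these properties:

- the $D_i$ cover $\Omega$ up to volume $\theta$, and $\sum\operatorname{vol}N_i\le C$;
- $s(x,\cdot)+t\le C(s(x',\cdot)+t)$ for $x,x'\in D_i$;
- every $S(y,t)$ meeting $D_i$ lies in $N_i$.

*Proof.* Call $x$ *$\lambda$-deep* in a convex set $S$ if $x\in\lambda x'+(1-\lambda)S$ for all $x'\in S$. With the centroid as origin we have $-S\subset nS$, so $(1-(n+1)\lambda)S$ consists of deep points. The other points thus have relative volume at most $n(n+1)\lambda$. The *core* of $S$ is its $\lambda_0$-deep part, where $\lambda_0=1/(2n(n+1))$.

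The function $s(\cdot,z)-s(\cdot,y)$ is affine and at least $-r$ on $S(y,r)$. So if $x$ is $\lambda$-deep in $S(y,r)$, then
$$\lambda s(x',z)\le s(x,z)+r\qquad(x'\in S(y,r),\ z\in D).\tag{2}$$

Give a section of height $r=2^kt$, $k\ge0$, the weight $r^{-2n}\operatorname{vol}S(y,r)$. Call it *large* if no such section containing it has more than twice its weight. Assign to each $x$ a section through $x$ whose weight is at least half the supremum for sections through $x$. It is large.

For each $k$ take a maximal family of large sections $S_i=S(y_i,r)$ of height $r=2^kt$ with disjoint cores. By (2), every large section of that height lies in some $S_i^*=S(y_i,C_0r)$, where $C_0\ge2/\lambda_0$ is a fixed power of two. Largeness and disjointness give $\sum_i\operatorname{vol}S_i^*\le4C_0^{2n}$.

Let $D_i$ be the $\lambda2^{-k/2}$-deep part of $S_i^*$. Fix $\lambda$ so small that the sets $S_i^*\setminus D_i$, over all $k$ and $i$, have total volume at most $\theta$.

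Let $x$ lie outside these sets, with assigned section $S\subset S_i^*$ of height $2^kt$. Then $x\in D_i$. Choose $z$ with $s(x,z)=0$. The choice of $S$, inequality (2), and a homothety about $x$ give
$$\tfrac12\,2^{2nk}\operatorname{vol}S(z,t)\le\operatorname{vol}S\le(C_02^{3k/2}/\lambda)^n\operatorname{vol}S(z,t).$$
This bounds $k$. Retain only the $D_i$ with $k$ within that bound.

The second property now follows from (2). If $S(z,t)$ meets $D_i$, then by (2) it lies with $S_i$ in a section $S(z,C't)$. By largeness, this section has volume at most $C''\operatorname{vol}S_i$. By John's theorem, all convex sets of that volume containing $S_i$ lie in one bounded dilate $N_i$ of $S_i$. Q.E.D.

We next reduce to one inequality for each optimal point. Almost every $x$ has a unique maximizer $\varphi(x)\in D$ and lies in the relative interior of the normal cone there [15]. The normal cone at $p$ has a dense sequence of Borel selections $x_j(p)$, by Castaing's theorem. We may take them in the relative interior, by adding small multiples of a convergent positive combination of all of them.

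On a normal cone, $s(x,\cdot)$ is linear in $x$, and relative interior points have comparable rows. Hence there are $J,\Lambda$ and a compact $E\subset\Omega$ of volume at least $1-\theta/2$ such that, for $x\in E$:

- the row $s(x,\cdot)$ is a nonnegative combination of the rows $s(x_j(\varphi(x)),\cdot)$, $j\le J$;
- it is within a factor $\Lambda$ of each of them.

Fix $j$, and write $s_p(y)=s(x_j(p),y)=\langle q(p),(1,y)\rangle$. Let $\nu$ be the image under $\varphi$ of volume on $E$. By Lusin's theorem, $q$ is continuous on a compact $P\subset\varphi(E)$ of nearly full measure. Since $s_p$ vanishes only at $p$, it is uniformly positive away from $p$. In particular the *caps* $\{y:s_p(y)\le t\}$ shrink uniformly to points as $t\to0$.

**Lemma 7.** For $0<\varepsilon<1/8$ there is $c>0$ with the following property. For every $t>0$ and Borel $H\subset P$ with $\nu(H)\ge\varepsilon$, there are finitely many $p_i\in H$ with disjoint caps such that the sets
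$$C_i=\{p\in H:|s_p-s_{p_i}|\le\varepsilon(s_{p_i}+t)\text{ on }D\}$$
have total measure at least $c$.

*Proof.* Evaluation at $y=p$ shows that $C_i$ lies in the cap of $p_i$, so these sets will be disjoint.

Apply Lemma 6 with $\varepsilon/2$ and height $3\Lambda t$. Split each $D_i\cap E\cap\varphi^{-1}(H)$ into at most $M$ pieces, on each of which the displayed inequality holds for any two $\varphi$-images. Here $M$ is independent of $t$. Indeed, for a fixed $x_0\in D_i$, the functions $(s_{\varphi(x)}+t)/(s(x_0,\cdot)+t)$ lie between fixed positive constants in a space of dimension at most $n+1$.

Discard pieces of volume less than $\varepsilon\operatorname{vol}N_i/(4MC)$. The rest cover volume at least $\varepsilon/4$. Choose a centre in the $\varphi$-image of each, and select a maximal family whose centres have disjoint caps.

If two caps share a point $y$, both pieces lie in $S(y,3\Lambda t)$. So every remaining piece lies in the $N_i$ of a selected piece. The selected pieces therefore have total volume at least $\varepsilon^2/(16MC)$, and finitely many carry half of it. Q.E.D.

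A *splitting* on a compact $P'\subset P$ consists of $B:P'\to R^{n+3}$ and $A(y)=(1,y,w(y))$, with $w:D\to R^2$ bounded, such that:

- $\eta s_p\le\langle B(p),A\rangle\le(1-\eta)s_p$ for some $\eta>0$;
- each point of $P'$ has a neighbourhood in $D$ on which $w$ is affine, $B=\lambda q+v$ with $\lambda\in(0,1)$ and $v$ constant, and $\langle v,A\rangle=0$.

For example, $B=q/2$, $w=0$ is a splitting. If $B$ is a splitting, so is $q-B$.

**Lemma 8.** Let a splitting and $\alpha>0$ be given. After discarding arbitrarily small measure and making an arbitrarily small uniform change, we obtain a splitting in which the image of $B$ is covered by finitely many balls whose radii satisfy $\sum r^\alpha<\alpha$.

*Proof.* Fix a small $\varepsilon<\eta/8$. We treat the points in rounds. Throughout, the untreated set $H$ and the treated set are disjoint compact sets, and on $H$ the first condition holds with a constant greater than $\eta/2$.

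Suppose $\nu(H)>\varepsilon$. Discarding small measure, divide $H$ into finitely many compact sets $H_l$ inside neighbourhoods $U_l$ as in the definition, with constants $\lambda_l,v_l$. Take the closures of the $U_l$ disjoint from each other and from the treated set. Choose a unit vector $e_l\in R^2$ orthogonal to the last two coordinates of $v_l$. Since $w$ is affine on $U_l$, there is a vector $\hat e_l$ with last coordinates $e_l$ and $\langle\hat e_l,A\rangle=0$ on $U_l$.

Apply Lemma 7 with $t$ so small that each cap lies inside the corresponding $U_l$. Put
$$\ell_i=(1-\varepsilon')s_{p_i}-\varepsilon't,\qquad m=\max(0,\max_i(-\ell_i)).$$
Choose $\varepsilon'\in[2\varepsilon,3\varepsilon]$ so that the sets $\{\ell_i=0\}$ are $\nu$-null. Then $0\le m\le\varepsilon't$, and $\ell_i>0$ outside cap $i$. For $p\in C_i$,
$$(\varepsilon'-\varepsilon)(s_{p_i}+t)\le s_p-\ell_i\le4\varepsilon(s_{p_i}+t).\tag{3}$$
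It follows that $0\le\ell_i+m\le s_p$. In cap $i$ this holds because $\ell_i+m=\max(\ell_i,0)$. Outside it, (3) gives $s_p-\ell_i\ge\varepsilon't\ge m$.

Identify $\ell_i$ with its coefficient vector, and redefine
$$w\leftarrow w+\lambda_lt^{-1/2}m\,e_l\ \text{ on }U_l,\qquad B\leftarrow\lambda_l\ell_i+v_l+t^{1/2}\hat e_l\ \text{ on }C_i\subset H_l.$$

We check the values $\langle B(p),A(y)\rangle$. For $p\in H_l$ and $y\in U_l$, the value is $\lambda_l(\ell_i+m)$ if $p\in C_i$, and is unchanged if $p$ lies in no $C_i$. At every other affected pair, $s_p(y)$ is bounded below independently of $t$. There the value changes by $o(1)$ as $t\to0$, apart from a decrease of at most $4\varepsilon s_p(y)$ when $p\in C_i$. So for small $t$ the value lies in $[0,s_p]$ on the $C_i$, and the required bounds persist elsewhere.

By (3), $\ell_i(p)<0$ for $p\in C_i$. So the constant vector $B$ on $C_i$ annihilates $A$ near $p$. Discard small measure to avoid the sets $\{\ell_i=0\}$, and to make the $C_i$ and the rest of $H$ disjoint compact sets. On the $C_i$, replace $B$ by $(1-2\eta')B+\eta'q$ with $\eta'>0$ tiny. This restores a splitting, and each $B(C_i)$ has diameter as small as we wish. Declare the $C_i$ treated.

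Each round removes measure at least $c$ from $H$. After boundedly many rounds $\nu(H)\le\varepsilon$, and we discard $H$. Each value of $B$ has changed in only one round, by $O(\varepsilon)$. Each change of $w$ is $O(\sqrt t)$. Q.E.D.

*Proof of Theorem 5.* Apply Lemma 8 alternately to $B$ and $q-B$, with $\alpha\to0$. Make the losses of measure summably small, and make later changes so small that earlier covers remain covers when their radii are doubled. In the limit, on a compact set missing $\nu$-measure less than $\theta/(2J)$, each $s_p$ is a sum of two nonnegative functions from a compact set of dimension zero.

Do this for each $j\le J$. Take the union of the resulting sets, and adjoin a countable dense set of the nonnegative affine functions on $D$. The construction of Lemma 1 gives a representation of $D$.

For all $x$ outside volume $\theta$, the row $s(x,\cdot)$ is a finite nonnegative combination of its elements. This is attainment for $P_0=-x$. For every $x$ and $\varepsilon>0$, the function $s(x,\cdot)+\varepsilon$ is such a combination of the adjoined functions, so there is no gap. Q.E.D.

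## APPENDIX

Timorin [17] showed that sufficiently smooth nondegenerate maps taking lines into hyperplanes are rational. Here smoothness itself must be proved. The passage from category to continuity follows the pattern of Járai's regularity theory [18], and A2 follows the iteration method of Christ, Nagel, Stein and Wainger [19].

### A. Preliminary Remarks

Near $(x_0,y_0)\in Z$, parametrize the two families of fibres by $y=\alpha(x,m)$ and $x=\beta(y,u)$, with the base point at parameter zero. Let $k=\dim Z$. Starting from $x$ and applying $\alpha,\beta$ alternately, $k$ times each, gives an analytic endpoint map $\Gamma(x,\mu)\in X$, where $\mu=(m_1,u_1,\dots,m_k,u_k)$. It is a submersion in $(x,\mu)$.

When brackets span the tangent space, the points reached by $k$ arbitrarily short moves along the generating fields contain an open set [20]. So some maximal minor $J$ of $\partial_\mu\Gamma$ is not identically zero at $x_0$. By analyticity, a directional $\mu$-derivative of $J$ of some order is nonzero at $(x_0,0)$.

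Work in a window so small that this derivative is bounded away from zero along all chains in the window. The one-variable sublevel estimate gives, for some $\vartheta>0$ and uniformly in $x$,
$$\operatorname{vol}\{\mu:|J(x,\mu)|\le\delta\}\le C\delta^\vartheta.\tag{4}$$

**A1.** For every $x$, the map $\Gamma(x,\cdot)$ is a submersion on a dense open set. Hence it pulls meager sets back to meager sets.

**A2.** There is $\epsilon>0$ such that every operator $Rf(x)=\int f(\alpha(x,m))\rho(x,m)\,dm$, with $\rho$ smooth and compactly supported in the window, maps the Sobolev space $H^r$ to $H^{r+\epsilon}$ for all $r\ge0$. The same holds with $X$ and $Y$ exchanged.

Indeed, $(RR^*)^kf(x)=\int f(\Gamma(x,\mu))\tilde\rho(x,\mu)\,d\mu$ with $\tilde\rho$ smooth. Split this integral by a smooth cutoff in $J/\delta$. By (4) and Cauchy–Schwarz, the part with $|J|\le2\delta$ has norm $O(\delta^{\vartheta/2})$ on $L^2$. In the other part, express $x$-derivatives of $f\circ\Gamma$ through $\mu$-derivatives and integrate by parts. Its norm from $L^2$ to $H^1$ is $O(\delta^{-2})$.

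Let $f$ be a unit vector with frequencies of size about $2^j$, and take $\delta=2^{-j/4}$. By Jensen's inequality,
$$\langle RR^*f,f\rangle^k\le\langle(RR^*)^kf,f\rangle\le C2^{-cj}.$$
So $R$ maps $L^2$ to some $H^\epsilon$. Differentiation under the integral and interpolation give all $r\geq 0$.

**A3.** Let $F$ be a $C^N$ matrix function with $N$ rows. Let $S_j$ be the span of the columns of its derivatives of order at most $j$. On a dense open set, $S_0,\dots,S_N$ have locally constant dimensions. Wherever this is so, $S_j=S_{j+1}$ for some $j<N$. Then $S_j$ is closed under differentiation, so it is locally constant and equals $S_N$.

### B. Proof of the Regularity Lemma

**1. Continuity.** We use the following operation. Suppose $P$ is a lower semicontinuous field of subspaces on a residual subset $G$ of the $Y$-side of a window. By the Kuratowski–Ulam theorem, for residually many $x$ the set $G$ is residual in $Z_x\cap Y$. For these $x$ put
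$$U(x)=\operatorname{span}\{P(y):y\in G\cap Z_x\}.$$
This field is lower semicontinuous, because a point of $G\cap Z_x$ is approximated by points of $G$ on nearby such fibres.

Among these $x$ with $Z_x\cap Y\ne\emptyset$, choose one maximizing $\dim U$, and shrink $X$ around it. Then $U$ has constant dimension, so $Q=U^\perp$ is continuous on its domain. It is orthogonal to $P$ along $Z$.

Start with $P(y)=R\,A(y)$ and apply the operation alternately on the two sides. Each field contains the previous field on the same side, wherever both are defined.

Let $Q_1$ be the first field on $X$. By A1, for every $x$, residually many chains from $x$ avoid ending in the meager set where $Q_1$ is undefined. Repeated use of Kuratowski–Ulam shows that after $2k$ further operations the field is defined at every point of the current window. One more operation gives continuous fields $Q,P$ on a whole window. They satisfy (a), and they satisfy (b) by continuity of $A$ on $G$.

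**2. The exceptional points.** In the first operation, choose a basis $A(y_1),\dots,A(y_r)$ of $U$ at the maximizing point. Choose compact neighbourhoods $O_i$ of the $y_i$ so small that vectors taken one from each $A(G\cap O_i)$ are bounded and uniformly independent. Shrink $X$ at that stage so that every $Z_x$ meets the interior of each $O_i$.

Let $x$ be any point of the final window, and let $t$ be as in (c). Take $x_l\to x$ with $Q_1(x_l)\subset Q(x_l)$, and take $y_{il}\in G\cap O_i\cap Z_{x_l}$. Along a subsequence, $y_{il}$ tends to a point of $Z_x$ and $A(y_{il})\to e_i$, with the $e_i$ independent. Then
$$t\in\{e_1,\dots,e_r\}^\perp=\lim Q_1(x_l)\subset Q(x).$$
This proves (c).

**3. Smoothness.** Properties (b) and (c) survive shrinking the window and enlarging the fields. Among all continuous enlargements satisfying (a) on smaller windows, choose one with $\dim Q+\dim P$ maximal. By the operation of part 1, every smaller window contains an $x$ with nonempty fibre at which the spaces $P(y)$, $y\in Z_x$, span $Q(x)^\perp$. The same holds with the sides exchanged.

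Suppose this spanning holds at $x$, and the projection $\Pi$ on $P$ is locally in $H^r$. Choose a basis of $Q(x)^\perp$ of vectors $e_i\in P(\alpha(x,m_i))$. For smooth probability densities $\rho_i$ concentrated near $m_i$, the vectors
$$\int\Pi(\alpha(x',m))\,e_i\,\rho_i(m)\,dm$$
form a continuous basis of $Q(x')^\perp$ for $x'$ near $x$. By A2 they are locally in $H^{r+\epsilon}$. Composition with a smooth map preserves $H^{r+\epsilon}\cap L^\infty$ locally. Hence $Q$ is in $H^{r+\epsilon}$ near $x$.

Starting with $r=0$ and alternating sides finitely often, we reach a window where both fields are $C^N$. Shrink it so that A3 applies, with constant dimensions, to the derivatives of $\Pi$ along the fibres $Z_x$, and likewise on the other side.

The span of those derivatives is continuous, depends locally only on $x$, contains $P(y)$, and lies in $Q(x)^\perp$. By maximality it equals $Q(x)^\perp$. The spanning property therefore holds at every point with a nonempty fibre, on both sides. Discard the other points. The preceding step can now be repeated indefinitely without shrinking the window, so $Q$ and $P$ are $C^\infty$. Q.E.D.
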